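# Independent component analysis without a metastable state

Claude

*Autonomous unpublished manuscript*

**Abstract.** One source, with all moments finite and first non-Gaussian cumulant $\kappa$ of order $k$, is mixed orthogonally with $N$ Gaussian sources. We study smooth contrast functions that may depend on the length of an example as well as on its projection. Take $P=\alpha N^{k/2}$ examples and let $N\to\infty$. If $\alpha\kappa^2$ exceeds an explicit constant $A_k$, with $A_3=1$ and $A_4=2$, there is a contrast for which every local maximum generalizes perfectly. The constant is optimal among the contrasts that satisfy an explicit non-glassiness condition: below it, each of them has a local maximum almost orthogonal to the source. For non-glassy contrasts that ignore the length, such a maximum survives with positive probability even on the scale $N^{k-1}$.

---

Independent component analysis (ICA) looks for a direction along which high dimensional data are not Gaussian [1]. In practice one averages a contrast function over the projected examples and climbs to a local maximum. The relevant sample size is therefore not only the one at which the global maximum becomes informative. One also wants to know when the uninformative local maxima disappear.

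Urbanczik [2] analyzed polynomial contrasts by the cavity method. For degree $k$ he found learning on the scale $P=\alpha N^{k/2}$. The cubic and quartic contrasts jump to perfect generalization at $\alpha_c=1/\kappa$, where $\kappa>0$ is the skewness or the excess kurtosis. In his solution, however, the state without generalization stays metastable for every $\alpha$.

Later work reached this scale, up to logarithms, with particular algorithms. These include spectral estimators and initializations [3,4], and stochastic gradient descent on a smoothed loss [5,6], which has a precursor in tensor PCA [7]. Lower bounds for restricted classes of algorithms indicate that the exponent $k/2$ cannot be lowered efficiently [3,4]. For even $k$ the spectral estimator of [4] maximizes a quadratic form and so has no spurious maxima, but its guarantee gives perfect generalization only as $\alpha\to\infty$. On the landscape side, the related spiked tensor model has exponentially many uninformative local maxima in expectation [8].

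This Letter shows that the metastable state can be removed at finite $\alpha$, for odd as well as even $k$, with perfect generalization. It also finds the smallest $\alpha$ at which a non-glassy contrast can do so. To my knowledge neither was known. The contrast is allowed to see the length of each example. Weighting by the length is an old device [9], related to partial traces of tensors [10], and its role in single-index models is stressed in [11]. The other ingredient is that a strong enough random field makes the landscape of a spherical spin glass trivial [12–14].

The model is that of [2]. The data are white and the mixing matrix is orthogonal, so by rotation invariance we may take
$$\xi=(\gamma,z)\in\mathbb R^{N+1}.$$
Here $z$ is standard Gaussian and $\gamma$ is independent of $z$. The law of $\gamma$ is fixed and non-Gaussian, with mean $0$, variance $1$ and all moments finite. Let $\mathrm{He}_j$ be the monic Hermite polynomials, and let $k\ge3$ be the first positive order at which
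$$\kappa=\langle \mathrm{He}_k(\gamma)\rangle\neq0 .$$
Throughout, $y$ and $y_0$ are independent standard Gaussians. Given $P$ independent examples, the empirical contrast on the sphere $|J|=1$ is
$$c(J)=\frac1P\sum_{\mu=1}^P g(J\cdot\xi^\mu,s^\mu),\qquad s=\frac{|\xi|^2-N-1}{\sqrt{2N}}. \tag{1}$$
Generalization is measured by the first component $r$ of $J$.

A contrast $g(h,s)$ will always be smooth and independent of $N$, with every partial derivative of order at least one bounded. Averages of $g$ and its derivatives are taken at $(h,s)=(y,y_0)$ unless arguments are shown. Call $g$ *non-glassy* if
$$0<\langle g_{hh}^2\rangle<\langle g_h^2\rangle . \tag{2}$$
This is the triviality condition of [12–14] for the spin glass that has the limiting covariance of (1) at $r=0$. We normalize $\langle g_h^2\rangle=1$. Define
$$Q(u)=\frac{\langle(u+y)^{k-1}\rangle}{(k-1)!}=\sum_{i+2l=k-1}\frac{u^i}{i!\,l!\,2^l},\qquad A_k=\sup_{u>0}\frac{u}{Q(u)}. \tag{3}$$
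Thus $A_3=1$, and $A_k=(k-2)!!$ for even $k$.

We always assume $N^{5/4}\le P\le N^{O(1)}$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$, and $C$ denotes constants independent of $N$.

**Theorem 1.**

*(a) Let $\alpha\kappa^2>A_k$. There is a non-glassy contrast, depending on $\alpha$ and on the law of $\gamma$, such that the following holds w.h.p. for $P\ge\alpha N^{k/2}$. For odd $k$, $c$ has exactly one local maximum, and it has $r=1-o(1)$. For even $k$, it has exactly two, with $r=1-o(1)$ and $r=-1+o(1)$.*

*(b) Let $\alpha\kappa^2<A_k$ and $P\le\alpha N^{k/2}$. For every non-glassy contrast, $c$ has w.h.p. a local maximum with $|r|\le CN^{-1/4}$.*

In case (a), any procedure that ends at a local maximum finds the source, wherever it starts. For $k=3$ the contrast is a smoothly cut off multiple of $h^3-3h+\beta hs$, with $\beta$ slightly above $3\sqrt2$. The source simulated in [2] is $\gamma=(y^2-1)/\sqrt2$, with $\kappa=2\sqrt2$. For this source the local maximum can be made unique at any $\alpha>1/8$. The global maximum of the plain cubic contrast, according to [2], becomes informative only at $\alpha_c\approx0.354$.

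The next result shows what is lost by ignoring the length.

**Theorem 2.** *Let $g=g(h)$ be non-glassy, with $f=\kappa\langle g^{(k)}\rangle/(k-1)!>0$. Let $P/N^{k-1}\to\alpha\in(0,\infty)$ and put*
$$\zeta=\frac{k-2}{k-1}\big((k-1)f\sqrt\alpha\big)^{-1/(k-2)}.$$
*For every sufficiently small $r_0>0$, the probability that $c$ has a local maximum with $|r|<r_0$ tends to $\Pr(y<\zeta)$ if $k$ is odd, and to $\Pr(|y|<\zeta)$ if $k$ is even.*

For odd $k$ this limit exceeds $1/2$ for every $\alpha$.

Both theorems follow from a precise description of the quantity studied in [2], the maximum $C_r$ of the empirical contrast on a shell of fixed $r$. Write $J=(r,\sqrt{1-r^2}\,x)$ with $x$ a unit vector in $\mathbb R^N$. Let $F(r)$ be the expectation of $c(J)$, and set
$$\varepsilon=\sqrt{N/P},\qquad c(J)=F(r)+\varepsilon K(r,x),\qquad C_r=F(r)+\varepsilon\psi(r).$$

**Proposition.** *Let $g$ be non-glassy. There is $r_0>0$ such that w.h.p. each function $K(r,\cdot)$ with $|r|\le r_0$ has exactly one local maximum, which depends smoothly on $r$, and*
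$$|\psi''(r)+1|\le C\sqrt{|r|}+o(1)\quad\text{uniformly for }|r|\le r_0. \tag{4}$$
*Moreover, $\sqrt N\psi'(0)$ is bounded in probability. If $g$ does not depend on $s$, it converges in law to a standard Gaussian.*

In particular, the local maxima of $c$ in the band $|r|<r_0$ correspond one to one to those of $r\mapsto C_r$. The proof uses two lemmas. The first controls empirical processes and compares them with Gaussian ones, by a standard smooth interpolation (compare [15]). Put $\sigma=(|z|^2-N)/\sqrt{2N}$, so that $s=\sigma+(\gamma^2-1)/\sqrt{2N}$.

**Lemma 1.** *Let $a$ range over a set of tuples, each made of a fixed number of vectors $a_i$ in the unit ball of $\mathbb R^N$ and a fixed number of bounded scalars. Let $X_a(\xi)$ satisfy*
$$|X_a|\le(2+|\gamma|+|\sigma|)^C\Big(1+\sum_i(a_i\cdot z)^2\Big),$$
$$\langle(X_a-X_{a'})^2\rangle\le C|a-a'|^2,\qquad |X_a-X_{a'}|\le(N+|\xi|)^C|a-a'|.$$
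*Put $Y(a)=(NP)^{-1/2}\sum_\mu\big(X_a(\xi^\mu)-\langle X_a\rangle\big)$.*

*(a) W.h.p., uniformly in $a$ and $a'$, we have $|Y(a)|\le C$ and $|Y(a)-Y(a')|\le C|a-a'|^{1/2}+o(1)$.*

*(b) Let $\tilde Y$ be a centered Gaussian process with $N\langle(\tilde Y(a)-\tilde Y(a'))^2\rangle\le C|a-a'|^2$ and*
$$N\,\mathrm{Cov}(\tilde Y(a),\tilde Y(a'))-\mathrm{Cov}(X_a,X_{a'})\to0$$
*uniformly. Suppose that the parameter set is a product $\mathcal A\times\mathcal B$ and that $m(a)$ is deterministic and $C$-Lipschitz. If $\inf_{\mathcal A}\sup_{\mathcal B}(\tilde Y+m)\ge0$ w.h.p., then $\inf_{\mathcal A}\sup_{\mathcal B}(Y+m)\ge-o(1)$ w.h.p.*

*Proof.* We first clip $X_a$ to $[-L,L]$, where $L=N^{1/100}$. Since all moments are finite and $P$ is polynomial in $N$, w.h.p. $(2+|\gamma^\mu|+|\sigma^\mu|)^C\le L^{1/4}$ for all $\mu$. Clipping then affects only examples with some $(a_i\cdot z^\mu)^2\ge L^{1/2}$.

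The Gaussian operator norm bound, with a union bound over sets $I$ of $N$ examples, gives w.h.p.
$$\sum_{\mu\in I}(v\cdot z^\mu)^2\le CN\ln N\quad\text{for all such }I\text{ and all }|v|\le1 .$$
So for each $a$ only $O(N)$ examples are clipped, and they contribute at most $CL^{1/4}N\ln N=o(\sqrt{NP})$. Means and covariances change by less than any power of $1/N$. We may thus assume $|X_a|\le L$.

Take nets of mesh $2^{-j}$, with at most $e^{CjN}$ points, for $1\le j\le C\ln N$. By Bernstein's inequality and a union bound, w.h.p. $Y$ is bounded on the coarsest net. Likewise, every increment between points of the $j$-th and $(j+1)$-th nets at distance $O(2^{-j})$ is at most
$$C2^{-j}\sqrt j+CjL\sqrt{N/P}.$$
The pointwise Lipschitz bound handles distances below the finest mesh. Summing over $j$ proves (a).

By (a), and by Dudley's bound for $\tilde Y$, it suffices to prove (b) with $\mathcal A$ and $\mathcal B$ replaced by nets of small fixed mesh. These have at most $e^{CN}$ points. The min-max is then within $C/\beta$ of
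$$\Psi(Y)=-\frac1{\beta N}\ln\sum_{\mathcal A}\Big(\sum_{\mathcal B}e^{\beta N(Y+m)}\Big)^{-1}.$$
Let $\phi$ be a test function with bounded derivatives. For $j\le3$, the absolute values of the $j$-th order partial derivatives of $\phi\circ\Psi$ sum to at most $C(\beta N)^{j-1}$.

Take $\tilde Y$ independent of $Y$ and differentiate $\langle\phi\circ\Psi(\sqrt t\,Y+\sqrt{1-t}\,\tilde Y)\rangle$ in $t$. Integrate by parts in $\tilde Y$, and use Taylor's formula in each summand of $Y$. The second order terms cancel up to $\beta N\cdot o(1/N)$. The remainder is at most
$$CP(\beta N)^2L^3(NP)^{-3/2}=C\beta^2L^3\sqrt{N/P}\to0 .$$
Let $N\to\infty$, then $\beta\to\infty$, and finally let the mesh tend to zero. ∎

The second lemma is a form of the strong trivialization theorem of Huang and Sellke [14]. Their hypotheses on the covariance exclude some of our cases, so a proof is included. Derivatives in $x$ are taken on the sphere. We write
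$$D_G(x)=\max\{|\nabla G(x)|,\ \lambda_{\max}(\nabla^2G(x))\},$$
which vanishes at every local maximum of $G$.

**Lemma 2.** *Let $\nu$ be a power series with nonnegative coefficients and all derivatives finite at $1$. Assume $\nu'(1)=1$ and $\rho=\nu''(1)\in(0,1)$. Let $G$ be the centered Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $\nu(x\cdot x')/N$, and put $c_0=(1-\sqrt\rho)^2/4$. For every $\iota\in(0,1)$ there is $\delta>0$ such that w.h.p. each $x$ with $D_G(x)\le\delta$ satisfies*
$$\nabla^2G(x)\le-c_0,\qquad |G(x)-1|\le\iota,\qquad G(x')\le G(x)-\delta\ \text{ whenever }|x'-x|\ge\iota. \tag{5}$$

*Proof.* By Dudley's bound, the event $\mathcal E$ that the first three derivatives of $G$ are bounded by $C$ holds w.h.p.

Write $G=\sum_jG_j$ as a sum of independent homogeneous polynomials, and let $\lambda=\sum_j jG_j(x)$. At a fixed $x$, differentiating the covariance gives $\nabla^2G=M-\lambda$. The three quantities $\nabla G$, $M$ and $\lambda$ are independent. The gradient has covariance $\mathbf 1/N$, the matrix $M$ is GOE with limiting spectrum $[-2\sqrt\rho,2\sqrt\rho]$, and $\lambda$ has variance $(1+\rho)/N$.

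Condition on $\lambda$ and $\nabla G(x)$. On the shell $x\cdot x'=q$, the mean of $G(x')$ is
$$\frac{q\nu'(q)\lambda}{1+\rho}+\nu'(q)\,x'\cdot\nabla G(x).$$
Because $\nu(1)-\nu(t)\le1-t$, the centered part has increments of variance at most $(1-\nu'(q)^2)|x'-x''|^2/N$ on this shell. Compare it with a linear field by the Sudakov–Fernique inequality. For $\lambda=1+\rho$ and zero gradient, the expected maximum of $G$ on the shell is then at most
$$B(q)=q\nu'(q)+\sqrt{(1-q^2)(1-\nu'(q)^2)}.$$
For $q<1$ we have $1-\nu'(q)\le\rho(1-q)$, hence $\nu'(q)\ne q$. The Cauchy–Schwarz inequality therefore gives $B(q)<1$.

Define $d>0$ by $3d=1-\max_{q\le1-\iota^2/8}B(q)$. Call $x$ *regular* if
$$\nabla^2G(x)\le-2c_0,\qquad |G(x)-1|\le\min(d,\iota/2),\qquad G(x')\le1-2d\ \text{ for }|x'-x|\ge\iota/2 .$$
Call $x$ *exceptional* if $\mathcal E$ holds, $\nabla^2G(x)\le1/2$, and $x$ is not regular.

There is $\eta>0$ with the following property. If $|\nabla G(x)|\le\eta$ and $\lambda$ is within $\eta$ of $\pm(1+\rho)$, then the conditional probability that $x$ is exceptional is at most $e^{-\eta N}$. For the minus sign, it is enough to look at one diagonal entry of $M$. For the plus sign, use $1+\rho-2\sqrt\rho=4c_0$, and apply Gaussian concentration to $\lambda_{\max}(M)$, to $G(x)$, and to the shell maxima for a finite grid of values of $q$. The event $\mathcal E$ covers the values between grid points.

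We now count exceptional points by volume. For small $\theta>0$, let
$$I=\Big(\frac N{2\pi\theta^8}\Big)^{\frac{N-1}2}\int e^{-N|\nabla G|^2/(2\theta^8)}\,\det\big((\nabla^2G)^2+\theta^2\big)^{1/2}\,\mathbf 1\{x\text{ exceptional}\}\,dx ,$$
where $dx$ is surface measure.

In $\langle I\rangle$, the exponential factor has mean at most $\theta^{4(N-1)}$. Weighting by it reduces the variance of each gradient component to at most $\theta^8/N$. This mean, the prefactor and the area of the sphere together contribute at most $e^{N/2+o(N)}$.

Given $\lambda$, the logarithm of the determinant factor is a $C/\theta$-Lipschitz function of standard Gaussians. By concentration and Wigner's law, that factor has $L^2$ norm at most $\exp N[\Omega(\lambda)+o_\theta(1)+o(1)]$. Here $\Omega(\lambda)$ is the integral of $\ln|\lambda-t|$ against the semicircle law of $M$, and $o_\theta(1)\to0$ as $\theta\to0$, uniformly in $\lambda$. By the Cauchy–Schwarz inequality,
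$$\langle I\rangle\le\int e^{N[\Theta(\lambda)+o_\theta(1)+o(1)]}\,p(\lambda)^{1/2}\,d\lambda,\qquad \Theta(\lambda)=\frac12+\Omega(\lambda)-\frac{\lambda^2}{2(1+\rho)},$$
where $p(\lambda)$ is the probability of being exceptional, given $\lambda$, under the reweighted law.

The function $\Theta$ is even. We have $\Omega'(\lambda)=\lambda/(2\rho)$ on $[0,2\sqrt\rho]$, and $\Omega'(\lambda)=(\lambda-\sqrt{\lambda^2-4\rho})/(2\rho)$ beyond. Also $\Omega(1+\rho)=\rho/2$. It follows that $\Theta\le0$, with equality only at $\pm(1+\rho)$. Near these two points $p(\lambda)$ is exponentially small, uniformly for small $\theta$. Hence $\langle I\rangle\le e^{-\eta'N}$ for large $N$, with $\eta'>0$ independent of small $\theta$.

Take $\delta=\theta^6$. Suppose that $\mathcal E$ holds and that some $x_1$ with $D_G(x_1)\le\delta$ violates (5). For small $\theta$, every point within distance $2\theta^3$ of $x_1$ is then exceptional. Use normal coordinates $v$ on this ball and put $W=\nabla^2G(x_1)$. There $|\nabla G|\le|Wv|+C\theta^6$, so
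$$|\nabla G|^2\le v\cdot(W^2+\theta^2)v+C\theta^9 .$$
The determinant and the volume element vary on the ball by factors $e^{O(N\theta^2)}$. By Markov's inequality, the Gaussian with covariance $\theta^8N^{-1}(W^2+\theta^2)^{-1}$ gives the ball mass at least $3/4$. Therefore $I\ge\frac34e^{-C\theta N}$. When $C\theta<\eta'$, the probability of this tends to zero. ∎

*Proof of the Proposition.* Write tangent vectors at $x$ as $v-(v\cdot x)x$ with $|v|\le1$. For $|r|\le1/2$, the summands of $K$ and of its first two derivatives in $(r,x)$ satisfy the hypotheses of Lemma 1. So w.h.p. these derivatives are bounded, and they change by at most $C\sqrt d+o(1)$ over a distance $d$.

Fix a small $r$. Let $\nu_r(q)$ be the covariance of
$$g(r\gamma+\sqrt{1-r^2}\,y,\,y_0)\quad\text{and}\quad g(r\gamma+\sqrt{1-r^2}\,y',\,y_0),$$
where the standard Gaussians $y,y'$ have correlation $q$. Hermite expansion in $y$ shows that $\nu_r$ has nonnegative coefficients and that
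$$\nu_r^{(j)}(1)=(1-r^2)^j\big\langle\big(\partial_h^jg(r\gamma+\sqrt{1-r^2}\,y,y_0)\big)^2\big\rangle,\qquad j\ge1 .$$
By (2) and continuity, Lemma 2 applies to $\nu_r/\nu_r'(1)$.

Given any fixed number of projections of $z$, the variable $s$ differs by $O(N^{-1/2})$, in every $L^p$, from an asymptotically standard Gaussian variable that is independent of them and of $\gamma$. Thus $K(r,\cdot)$ and its first two derivatives satisfy the covariance hypothesis of Lemma 1(b). The comparison field has covariance $\nu_r(x\cdot x')/N$.

Each assertion in (5) is an inf-sup inequality. For example, the first says that
$$\max\{D_G(x)-\delta,\ -v\cdot\nabla^2G(x)v-c_0\}\ge0$$
for all orthonormal pairs $(x,v)$, and $D_G(x)$ is a supremum of linear functionals of $G$. So (5) holds for $K(r,\cdot)/\sqrt{\nu_r'(1)}$, with $c_0$ and $\delta$ halved and $\iota$ doubled. Applied at the global maximum, it gives, in probability,
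$$\psi(r)\to\sqrt{\nu_r'(1)}=1-r^2/2+O(r^3). \tag{6}$$
The expansion holds because $\gamma$ and $y$ have the same first two moments.

Next use (5) at $r=0$. Choose $\iota$ small and then $r_0$ small. Let $x_0$ maximize $K(0,\cdot)$. For $|r|\le r_0$, any local maximum $x$ of $K(r,\cdot)$ has $D_{K(0,\cdot)}(x)\le\delta/2$, and so lies within $\iota$ of $x_0$. On the cap of radius $2\iota$ around $x_0$, the Hessian of $K(r,\cdot)$ is at most $-c_0/4$. The local maximum $x(r)$ is therefore unique. By the implicit function theorem it is smooth and $C$-Lipschitz, and
$$\psi'=K_r,\qquad\psi''=K_{rr}-K_{rx}K_{xx}^{-1}K_{xr}.$$
Hence $|\psi''(r)-\psi''(0)|\le C\sqrt{|r|}+o(1)$, and for fixed small $r$,
$$\frac{\psi(r)+\psi(-r)-2\psi(0)}{r^2}=\psi''(0)+O(\sqrt{|r|})+o(1).$$
By (6), the left side tends to $-1+O(r)$. Since $r$ is arbitrary, $\psi''(0)\to-1$ in probability. This proves (4).

It remains to treat $\psi'(0)=K_r(0,x_0)$. Let $\hat K$ be defined like $K$, with $\sigma$ in place of $s$. We have
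$$\sqrt N\,\big(g(h,s)-g(h,\sigma)\big)=\frac{\gamma^2-1}{\sqrt2}\int_0^1g_s\big(h,\sigma+t(s-\sigma)\big)\,dt .$$
So Lemma 1(a) shows that $K-\hat K$ and its first derivatives are uniformly $O(N^{-1/2})$.

Choose a maximizer $\hat x$ of $\hat K(0,\cdot)$ as a function of the $z^\mu$ alone. By (5) it lies within $\iota$ of $x_0$. Strong concavity then gives $|\hat x-x_0|=O(N^{-1/2})$. Consequently
$$\sqrt N\psi'(0)=P^{-1/2}\sum_\mu\gamma^\mu g_h(\hat x\cdot z^\mu,\sigma^\mu)+O(1).$$
Given the $z^\mu$, the first term has mean zero and bounded variance. If $g$ does not depend on $s$, there is no error term. The conditional variance then tends to $1$, by Lemma 1(a) applied to $g_h^2$, and Lyapunov's central limit theorem completes the proof. ∎

Near the equator, the sampling noise thus acts as a harmonic restoring force. We now compute the force exerted by the source. Put
$$a_{jl}=\langle\partial_h^j\partial_s^lg\rangle,\qquad U(t)=\kappa\sum_{j+2l=k}\frac{a_{jl}\,t^j}{j!\,l!\,2^{l/2}}.$$
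We claim that, for $m=1,2$ and $|r|\le1/2$,
$$\big|F^{(m)}(r)-N^{(m-k)/4}U^{(m)}(N^{1/4}r)\big|\le\big(C|r|+o(1)\big)\big(|r|+N^{-1/4}\big)^{k-m}. \tag{7}$$

To see this, consider the average
$$\big\langle g\big(a\gamma+\sqrt{1-r^2}\,z_1,\ \sigma-(2N)^{-1/2}+\omega^2\gamma^2\big)\big\rangle .$$
Let $\Delta(r,a,\omega)$ be its difference from the same average with $y$ in place of $\gamma$. With a Gaussian source, the expected contrast is constant on the sphere. Hence $F(r)=\mathrm{const}+\Delta(r,r,(2N)^{-1/4})$.

The derivatives of $\Delta$ are bounded uniformly in $N$ for $|r|\le1/2$ and $|a|,|\omega|\le1$. Its Taylor coefficient of $a^j\omega^{2l}$ contains the factor $\langle\gamma^{j+2l}\rangle-\langle y^{j+2l}\rangle$. This factor vanishes for $j+2l<k$ and equals $\kappa$ for $j+2l=k$. At $r=0$, the remaining factor tends to $a_{jl}/(j!\,l!)$. Taylor's formula in $(r,\omega)$ now gives (7).

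Together with the Proposition, (7) determines the landscape near the equator. If $P/N^{k/2}\to\alpha$, then
$$\sqrt P\,\big(C_{tN^{-1/4}}-C_0\big)\ \longrightarrow\ V(t)=\sqrt\alpha\,\big(U(t)-U(0)\big)-t^2/2 . \tag{8}$$
The convergence is in probability, with two derivatives, uniformly on bounded sets of $t$.

*Proof of Theorem 1(b).* Bessel's inequality for the Hermite expansion of $g_h$ gives $\sum_{i,l}a_{i+1,l}^2/(i!\,l!)\le1$. So, by the Cauchy–Schwarz inequality,
$$|U'(t)|\le|\kappa|\sqrt{Q(t^2)}. \tag{9}$$
Since $\alpha\kappa^2<A_k$, there is $t_0>0$ with $\alpha\kappa^2Q(t_0^2)<t_0^2$. At $r=\pm t_0N^{-1/4}$, the Proposition and (7) give
$$\frac{N^{1/4}}{\varepsilon}\,\frac{dC_r}{dr}=\sqrt{P/N^{k/2}}\;U'(\pm t_0)\mp t_0+o(1).$$
W.h.p. this is negative at the upper point and positive at the lower one. So $C_r$ has a local maximum between them, and so does $c$. ∎

*Proof of Theorem 1(a).* We choose the contrast so that (9) is nearly an equality where it matters. For $u>0$, start with the polynomial
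$$g^0(h,s)=bh+\mathrm{sgn}(\kappa)\sum_{\substack{j+2l=k\\ j\ge1}}\frac{u^{(j-1)/2}\,\mathrm{He}_j(h)\,\mathrm{He}_l(s)}{j!\,l!\,2^{l/2}}. \tag{10}$$
Orthogonality gives $\langle(g^0_h)^2\rangle=Q(u)+b^2$ and $\langle(g^0_{hh})^2\rangle=uQ'(u)$. After normalization, the corresponding polynomial $V$ satisfies
$$V'(t)=\frac{\sqrt\alpha\,|\kappa|\,Q(\sqrt u\,t)}{\sqrt{Q(u)+b^2}}-t .$$

For odd $k$, take $b=0$. The function $Q(u)/u$ is strictly convex on $u>0$ and attains its minimum $1/A_k$ at some $u_*$. For $u<u_*$ we have $uQ'(u)<Q(u)$, which is (2). Since $Q$ is even and positive, $V'(t)>0$ for $t\le0$. For $t>0$,
$$\frac{V'(t)}t\ge\frac{\sqrt\alpha\,|\kappa|}{A_k}\sqrt{\frac u{Q(u)}}-1 .$$
As $u\uparrow u_*$, the right side tends to $\sqrt{\alpha\kappa^2/A_k}-1>0$. So we can fix $u<u_*$ with $V'>0$ everywhere.

For even $k$, take $b=u$ small. Now $Q$ is odd and $Q'(0)=1/A_k$. Since $uQ'(u)-Q(u)=O(u^3)$, condition (2) holds. Moreover $V''(t)\ge V''(0)$, and $V''(0)\to\sqrt{\alpha\kappa^2/A_k}-1>0$ as $u\to0$. So we can fix $u$ with $V''>0$ everywhere.

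Let $\chi$ be smooth and compactly supported, with $\chi=1$ near $0$. Let $g$ be the normalized version of $g^0(h,s)\chi(h/R)\chi(s/R)$, where $R$ is a large constant. As $R\to\infty$, all the averages above converge to those for $g^0$. So (2) and $a_{k0}\ne0$ hold for large $R$. The positivity of $V'$ or $V''$ also persists, because the polynomial in question has fixed even degree and a positive leading coefficient.

We examine three regions of the sphere. First, for $T$ large and $r_0$ small, (7) shows that on $TN^{-1/4}\le|r|\le r_0$ we have $|F'(r)|\ge|r|^{k-1}/C$. Hence w.h.p.
$$\varepsilon^{-1}|F'(r)|\ge\sqrt\alpha\,T^{k-2}|r|/C>3|r|\ge|\psi'(r)|. \tag{11}$$
So $C_r$ has no critical point there.

Second, consider $|r|\le TN^{-1/4}$. By the Proposition and (7), w.h.p. $C_r$ is strictly increasing for odd $k$ and strictly convex for even $k$. For $P\sim\alpha N^{k/2}$ this is (8). A larger $P$ only increases the weight $\varepsilon^{-1}$ of the positive term $F'$ or $F''$. So there is no local maximum in this region either.

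Third, consider $|r|\ge r_0$ and write $r=\sin\varphi$. Apply Lemma 1(a) to the derivatives of (1) in $J$, and use the asymptotic independence of $s$. This shows that w.h.p. $c$ differs by $o(1)$, with two derivatives and uniformly on the sphere, from
$$F_\infty(\varphi)=\langle g(\gamma\sin\varphi+y\cos\varphi,\,y_0)\rangle .$$
As $R\to\infty$, this function converges with all derivatives to a positive multiple of $\sin^k\varphi$. For every $R$, its first $k-1$ derivatives vanish at $0$, by moment matching. Its first derivative vanishes at the poles, by symmetry.

For large $R$, the only critical latitudes of $F_\infty$ are therefore the equator and the two nondegenerate poles. The pole $r=1$ is a maximum. The pole $r=-1$ is a maximum for even $k$ and a minimum for odd $k$. Near each maximum, $c$ is strongly concave and has exactly one local maximum, at distance $o(1)$ from the pole. It has no other local maximum with $|r|\ge r_0$. ∎

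*Proof of Theorem 2.* If $g$ does not depend on $s$, then $\Delta$ does not depend on $\omega$. The Taylor expansion becomes
$$F'(r)=fr^{k-1}(1+O(r)),\qquad F''(r)=(k-1)fr^{k-2}(1+O(r)).$$
As in (11), there is no critical point with $TN^{-1/2}\le|r|\le r_0$, except with a limiting probability that vanishes as $T\to\infty$. For $r=tN^{-1/2}$, the Proposition gives
$$\sqrt P\,\frac{dC_r}{dr}\ \longrightarrow\ y-\big(t-\sqrt\alpha ft^{k-1}\big)$$
in law, with one derivative, on bounded sets of $t$.

Apart from boundary values of $y$, which have probability zero, a local maximum thus occurs exactly when $y$ lies in the range of the increasing branch of $t-\sqrt\alpha ft^{k-1}$. That range is $(-\infty,\zeta)$ for odd $k$ and $(-\zeta,\zeta)$ for even $k$. ∎

Equation (8) shows why the length matters. Without it, $U(t)$ is a multiple of $t^k$, so $t=0$ is a local maximum of $V$ for every $\alpha$. This matches the permanent metastability found in [2]. The length supplies the lower powers of $t$. For $k=3$ and $a_{30}a_{11}>0$, they make the metastable state end at the spinodal point
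$$\alpha_s=\frac{\langle g_h^2\rangle}{\sqrt2\,\kappa^2\,\langle g_{hhh}\rangle\langle g_{hs}\rangle}\ \ge\ \frac1{\kappa^2}.$$

The lower bounds proved here concern landscapes that satisfy (2). They do not cover arbitrary algorithms, or contrasts with $\langle g_{hh}^2\rangle\ge\langle g_h^2\rangle$, which include all those even in $h$. The contrasts (10) approach the boundary of (2) as $\alpha\kappa^2$ decreases to $A_k$. Whether a contrast on the glassy side can be free of uninformative local maxima below $A_k$ remains open.
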